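# Embedding $n$-dimensional subspaces of $L_r$, $1\le r<2$, into $\ell_r^{(1+\varepsilon)n}$

Claude

*Autonomous unpublished manuscript*

**Introduction.**

Recently Reis and Rothvoss [RR], for $r=1$, and Dai and Kosov [DK], for $1<r<2$, proved that

$$\text{every $n$-dimensional subspace of $L_r$ $2$-embeds into $\ell_r^N$ for some }N\le C_r n. \tag{1}$$

For subspaces of type larger than $r$, with $C_r$ depending also on the type and its constant, this is due to Bourgain, Lindenstrauss and Milman [BLM]. Johnson and Schechtman [JS1] proved that case by random selection of coordinates and raised the possibility of treating general subspaces.

Here we ask how much distortion is needed when the dimension may grow only by a factor $1+\varepsilon$. Let $K_r(\varepsilon)$ be the least $K$ such that, for all $n$, every $n$-dimensional subspace of real $L_r$ $K$-embeds into $\ell_r^M$ for some $M\le(1+\varepsilon)n$. We prove that, for $0<\varepsilon<1$,

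$$\frac c\varepsilon\le K_r(\varepsilon)\le\frac{C_r}\varepsilon\quad(1<r<2),\qquad\qquad \frac c\varepsilon\le K_1(\varepsilon)\le\frac C\varepsilon\sqrt{\log\frac e\varepsilon}.$$

The lower bound applies to all linear embeddings, and not only to selections of coordinates.

The first embeddings of this kind were found by Kashin [K], for Hilbert space. By Garnaev and Gluskin [GG], the distortion in that case is at most $C\sqrt{\varepsilon^{-1}\log(e/\varepsilon)}$. The spaces $\ell_s^n$ were studied in [NZ] and [FG]. The closest result to ours is [JS2], where Johnson and Schechtman obtained distortion independent of $n$ for subspaces of $L_s$, $r<s<2$. Our upper bound removes the assumption $s>r$ and has the right order in $\varepsilon$, up to the logarithmic factor when $r=1$. The lower bound shows that Hilbert space is far from being the worst case.

We write $|\cdot|$ for the Euclidean norm (the Hilbert–Schmidt norm in the case of matrices), $\|\cdot\|_{a\to b}$ for the operator norm from $\ell_a$ to $\ell_b$, and $r'$ for the exponent conjugate to $r$. The letters $C,c$ denote absolute constants. Both parts of the paper use the following form of Maurey's factorization theorem [M].

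**(M)** *Let $1\le r<2$, and let $u$ be an operator from a Hilbert space into $\ell_r^m$ such that $\|(\sum_l (ux_l)^2)^{1/2}\|_r\le K(\sum_l\|x_l\|^2)^{1/2}$ for all finite sequences $(x_l)$. Then there is a probability vector $\lambda$ such that $\sum_i\lambda_i^{1-2/r}(ux)_i^2\le K^2\|x\|^2$ for all $x$.*

**The embedding theorem.**

**Theorem 1.** *Let $1\le r<2$ and $0<\varepsilon<1$. Every $n$-dimensional subspace of $L_r$ $K$-embeds into $\ell_r^M$ for some $M\le(1+\varepsilon)n$, where $K\le C_r/\varepsilon$ if $r>1$, and $K\le C\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}$ if $r=1$.*

**Remark 2:** For $r<s\le2$ the space $L_s$ embeds isometrically into $L_r$. The same bounds therefore hold in the setting of [JS2], uniformly in $s$.

The embedding keeps almost $n$ of the coordinates and adds two sparse matrices with few rows. In the next three lemmas $X$ is an $n$-dimensional subspace of $\ell_r^N$, $1\le k<n$, and $\eta=k/N$ is assumed to be smaller than a suitable constant depending only on $r$. Set

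$$\gamma=\eta^{2/(2-r)},\qquad h=\lfloor\gamma N\rfloor,\qquad p=\begin{cases}r'&\text{if }r>1,\\ \log(e/\eta)&\text{if }r=1.\end{cases}$$

Note that $\gamma^{1/r-1/2}=\eta^{1/r}$. Let $\sigma(x)$ be the Euclidean distance from $x$ to the set of vectors with at most $h$ nonzero coordinates.

**Lemma 3.** *There are a set $I$ of $n-k$ coordinates, a $k$-dimensional subspace $Z\subset X$ and an operator $S:\mathbf R^I\to X$ such that $|Se_i|\le\eta^{-1/2}$ for $i\in I$, and $x-Sx_I\in Z$ for $x\in X$.*

**Proof:** Let $a_j$ be the orthogonal projection of $e_j$ onto $X$, so that $\sum_j a_j\otimes a_j$ is the identity on $X$. Choose $I$ to maximize the volume of the parallelepiped spanned by $(a_i)_{i\in I}$. For $i\in I$, let $Q_i$ be the orthogonal projection of $X$ onto the complement of the span of $\{a_l:l\in I,\ l\ne i\}$. It has rank $k+1$, so by maximality

$$|Q_ia_i|^2=\max_j|Q_ia_j|^2\ge (k+1)/N.$$

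Put $Se_i=Q_ia_i/|Q_ia_i|^2$. Then $(Sy)_I=y$, and we take $Z=\{x\in X:x_I=0\}$. ∎

**Lemma 4.** *There is an operator $\Phi:\ell_r^N\to\ell_r^m$ of norm at most one, with $m\le Ck$, such that for all $x\in X$,*

$$N^{1/r-1/2}\sigma(x)\le\frac C\eta\big(\|\Phi x\|_r+\sqrt p\,\|x_I\|_r\big).$$

**Proof:** We use the small ball method of [KM], and then discard some rows in the spirit of [LLV].

Put $q=1/(h+1)$ and $m=C_0k$, where $C_0\ge2$ is a large absolute integer. We may assume $m\le N$. We have $qN\le1/\gamma$, and either $q=1$ or

$$mq\ge\eta/\gamma\ge1/\eta\ge p. \tag{2}$$

Let $\Phi_0$ be an $m\times N$ matrix with independent entries, equal to $1$ and to $-1$ with probability $q/2$ each and to $0$ otherwise. Denote its rows by $\phi_l$, and put $\xi=(mq)^{-1/2}\sum_l\phi_l$. By Bernstein's inequality and (2), or by Khinchine's inequality if $q=1$,

$$\big(\mathbf E|\langle\xi,v\rangle|^p\big)^{1/p}\le C\sqrt p\,|v|\qquad(v\in\mathbf R^N). \tag{3}$$

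We first decompose the vectors $x\in X$ with $\|x_I\|_r\le1$. Put $k'=\lfloor k/\log(e/\eta)\rfloor$. There are at most $e^{2k}$ subsets of $I$ of size at most $k'$. Let $y$ be obtained from $x_I$ by deleting its $k'$ largest coordinates. Then

$$\|y\|_{p'}\le e^2N^{1/r'-1/p}. \tag{4}$$

This is clear for $r>1$. For $r=1$ it follows from $\|y\|_{p'}\le\|y\|_\infty^{1/p}\le(p/k)^{1/p}$.

Let $\mathcal B$ be the image under $S$ of the ball defined by (4). By (3) and Lemma 3,

$$\mathbf E\sup_{b\in\mathcal B}\langle\xi,b\rangle=e^2N^{1/r'-1/p}\,\mathbf E\|S^*\xi\|_p\le CN^{1/r'}\sqrt{p/\eta}. \tag{5}$$

The same estimate holds for a standard Gaussian vector in place of $\xi$. By Sudakov's inequality, $\mathcal B$ contains a Euclidean $\rho$-net of cardinality at most $e^k$, where

$$\rho=CN^{1/r'}\sqrt{p/(\eta k)}=C\sqrt p\,N^{1/2-1/r}/\eta.$$

Since $x-Sx_I\in Z$, we can write

$$x=v+u,\qquad v\in\mathcal V,\quad u\in\mathcal U:=2\mathcal B\cap\rho B_2^N, \tag{6}$$

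where $\mathcal V$ is a fixed union of at most $e^{3k}$ subspaces of dimension at most $3k$.

**Claim:** $P\big(|\langle\phi_1,v\rangle|\ge\frac12\sqrt q\,\sigma(v)\big)\ge\frac1{16}$ for every $v\in\mathbf R^N$.

To see this, assume $|v_1|\ge|v_2|\ge\cdots$. Suppose first that $|v_{h+1}|\ge\sqrt q\,\sigma(v)$. With probability at least $1-1/e$, one of the first $h+1$ entries of $\phi_1$ is nonzero, and at least one of the two signs of that entry gives the required event. In the other case, $W=\sum_{j>h}\phi_{1j}v_j$ satisfies $\mathbf EW^2=q\sigma(v)^2$ and $\mathbf EW^4\le4(\mathbf EW^2)^2$. By the Paley–Zygmund inequality, $|W|\ge\frac12\sqrt q\,\sigma(v)$ with probability at least $9/64$. Adding the remaining independent symmetric terms costs at most a factor two. This proves the claim.

Each of the following four statements holds with probability at least $0.9$.

(a) *For every $v\in\mathcal V$, at least $m/20$ rows satisfy $|\langle\phi_l,v\rangle|\ge\frac12\sqrt q\,\sigma(v)$.*

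Indeed, the sets $\{\phi:|\langle\phi,v\rangle|\ge\tau\}$, with $v\in\mathcal V$ and $\tau\ge0$, have at most $e^{3k}(ej/(3k+1))^{6k+2}$ traces on any $j\ge3k+1$ points. Their VC dimension is therefore at most $Ck$. The expected uniform deviation of their frequencies from their probabilities is at most $C\sqrt{k/m}$ ([V], Section 8.3). So (a) follows from the claim if $C_0$ is large.

(b) *$\|\Phi_0u\|_1\le Cm\sqrt q\,\rho$ for all $u\in\mathcal U$.*

(c) *$\|\Phi_0\|_{2\to1}\le C\sqrt{mqN}$.*

For any bounded set $\mathcal A$, symmetrization and the contraction principle [LT] give

$$\mathbf E\sup_{u\in\mathcal A}\|\Phi_0u\|_1\le m\sqrt q\,\sup_{u\in\mathcal A}|u|+2\sqrt{mq}\;\mathbf E\sup_{u\in\mathcal A}\langle\xi,u\rangle.$$

For (b) take $\mathcal A=\mathcal U$ and use (5). For (c) take $\mathcal A=B_2^N$.

(d) *At most $m/100$ rows have a nonzero entry in a column with more than $3mq$ nonzero entries.*

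If $q=1$ there are no such columns. Otherwise, by (2) and Chernoff's inequality, a given row has such an entry with probability at most $qNe^{-mq/3}\le\gamma^{-1}e^{-1/(3\eta)}\le10^{-3}$.

Fix $\Phi_0$ satisfying (a)–(d). By (c) and Gaussian averaging, (M) applies to $\Phi_0:\ell_2^N\to\ell_1^m$ with constant $C\sqrt{mqN}$. Delete the rows with $\lambda_l>100/m$, of which there are at most $m/100$, and the rows described in (d). The remaining matrix $\Phi_1$ satisfies $\|\Phi_1\|_{2\to2}\le C\sqrt{qN}$ and $\|\Phi_1\|_{1\to1}\le3mq$. By interpolation,

$$\|\Phi_1\|_{r\to r}\le\Gamma:=C(mq)^{1/r}\eta^{-1/r'}.$$

Put $\Phi=\Phi_1/\Gamma$. For $x=v+u$ as in (6), at least $m/40$ of the rows in (a) remain. Hence

$$\frac m{80}\sqrt q\,\sigma(v)\le\|\Phi_1v\|_1\le m^{1/r'}\Gamma\|\Phi x\|_r+Cm\sqrt q\,\rho,$$

and so

$$\sigma(x)\le\sigma(v)+\rho\le Cq^{1/r-1/2}\eta^{-1/r'}\|\Phi x\|_r+C\rho.$$

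Since $(qN)^{1/r-1/2}\le\eta^{-1/r}$, the lemma follows by homogeneity. ∎

The next lemma controls the $h$ largest coordinates. Its proof is a variant of the expander arguments in [BGIKS] and [GMM].

**Lemma 5.** *There is an operator $\Psi:\ell_r^N\to\ell_r^{4k}$ of norm at most one such that for all $x\in\mathbf R^N$,*

$$\|x\|_r\le4\eta^{-1/r'}\|\Psi x\|_r+5N^{1/r-1/2}\sigma(x).$$

**Proof:** If $h=0$ take $\Psi=0$. Otherwise $N\ge1/\gamma$. Put

$$\Delta=\big\lceil\eta^{-\frac1{2-r}-\frac14}\big\rceil,\qquad d=\lceil\eta\Delta\rceil,\qquad L=\lceil5/(2-r)\rceil.$$

For small $\eta$ we have $d\le\Delta\le N$, and

$$d\Delta\gamma\le8\sqrt\eta,\qquad \Delta^{r-1}/d\le\eta^{(2-r)/4}. \tag{7}$$

Fix a partition of $\{1,\dots,N\}$ into $\lceil N/\Delta\rceil$ blocks of size at most $\Delta$, and take its images under $d$ independent random permutations. This gives at most $4k$ blocks in all.

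Let $A$ be a set of size $j\le h$. In each of the $d$ partitions, reveal the positions of the elements of $A$ one at a time. Say that a collision occurs when an element falls in a block which already contains an element of $A$. At each step this has conditional probability at most $2j\Delta/N$. The probability that some nonempty $A$ with $|A|\le h$ has at least $L|A|$ collisions is therefore at most

$$\sum_{j=1}^h\Big[\frac{eN}j\Big(\frac{2ed\Delta j}N\Big)^L\Big]^j\le\sum_{j\ge1}\Big[\frac e\gamma\big(16e\sqrt\eta\,\big)^L\Big]^j<1.$$

Fix partitions for which this does not happen. The number of collisions of $A$ does not depend on the order of its elements.

The incidence graph of blocks and points is bipartite and has degrees at most $\Delta$. By [MSS], the edges of such a graph can be signed so that the signed adjacency matrix has norm at most $2\sqrt\Delta$. Thus there is a signed incidence matrix $\Psi_0$ with $\|\Psi_0\|_{2\to2}\le2\sqrt\Delta$. Since $\|\Psi_0\|_{1\to1}=d$, interpolation shows that $\Psi=\frac12d^{-1/r}\eta^{1/r'}\Psi_0$ is a contraction on $\ell_r$.

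Let $H$ be the set of the $h$ largest coordinates of $x$, ordered by decreasing modulus. For $j\in H$, let $c_j$ be the number of blocks which contain both $j$ and an earlier element of $H$. The sum of the first $i$ of the numbers $c_j$ is at most $Li$. Summation by parts gives

$$\sum_{j\in H}c_j|x_j|^r\le L\|x_H\|_r^r.$$

In each coordinate of $\Psi_0x_H$, separate the term of the earliest element from the other terms, of which there are at most $\Delta$. Using (7) we get

$$\|\Psi_0x_H\|_r\ge\big[(d-L)^{1/r}-(L\Delta^{r-1})^{1/r}\big]\|x_H\|_r\ge\tfrac12d^{1/r}\|x_H\|_r.$$

On the other hand, $\Psi_0x_H$ has at most $dh$ nonzero coordinates, so

$$\|\Psi_0x_H\|_r\le\|\Psi_0x\|_r+2(dh)^{1/r-1/2}\sqrt\Delta\,\sigma(x).$$

Now use $h^{1/r-1/2}\sqrt{\Delta/d}\le N^{1/r-1/2}$ and $\|x-x_H\|_r\le N^{1/r-1/2}\sigma(x)$. ∎

**Proof of Theorem 1:** By (1) we may assume that $X\subset\ell_r^N$ with $n\le N\le C_rn$. Let $k=\lfloor c_r\varepsilon n\rfloor$, where $c_r>0$ is small. If $k=0$, John's theorem gives $d(X,\ell_r^n)\le n\le1/(c_r\varepsilon)$.

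Otherwise $\eta$ is comparable to $\varepsilon$, with constants depending on $r$, and the three lemmas apply. The operator $Tx=(x_I,\Phi x,\Psi x)$ has norm at most $3$ and uses at most $n+Ck\le(1+\varepsilon)n$ coordinates. By Lemmas 4 and 5, $\|x\|_r\le C\sqrt p\,\eta^{-1}\|Tx\|_r$ on $X$. ∎

**The lower bound.**

A Gaussian matrix of size $(1+\varepsilon)n\times n$ has condition number of order $1/\varepsilon$. We shall construct a random space on which every bounded operator is at least as badly conditioned. As in Gluskin's method [G], we treat one operator at a time and then take a union bound over a net of operators.

For an $M\times\nu$ matrix $Y$ with $\nu\le M$, let $D_\kappa(Y)$ be the Hilbert–Schmidt distance from $Y$ to the set of matrices whose $\nu$ singular values all lie in $[\kappa,1]$. The first lemma is proved by letting the mean of a family of selectors vary. This is an instance of the polynomial method; compare [P] and [CGTV].

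**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon\le1/C_1$ and $\kappa=C_1\varepsilon$. Then there are $\theta\in(0,1)$ and $d_0$, depending only on $\varepsilon$, such that the following holds for $d\ge d_0$. Let $Y_0$ be a fixed $M\times n_0$ matrix, and let $Y_1,\dots,Y_d$ be independent, identically distributed, square integrable $M\times b$ matrices. Put $\nu=n_0+db$, and assume that $n_0\le2db$ and $\nu\le M\le(1+\varepsilon)\nu$. Then $Y=(Y_0,Y_1,\dots,Y_d)$ satisfies*

$$\mathbf E\,D_\kappa(Y)^2\ge\theta\nu.$$

**Proof:** Suppose not. Extend $Y$ to $\tilde Y=(Y_0,\dots,Y_{2d})$ by $d$ further independent copies of $Y_1$. Let $W$ be the matrix of operator norm at most $2$ which is nearest to $\tilde Y$. Applying our assumption to $Y$ and to $(Y_0,Y_{d+1},\dots,Y_{2d})$, we get $\mathbf E|\tilde Y-W|^2\le4\theta\nu$.

For $A\subset\{1,\dots,2d\}$, let $W_A$ consist of the blocks of $W$ with indices in $\{0\}\cup A$, and define $\tilde Y_A$ in the same way. If $|A|\le d$, then $\tilde Y_A$ is distributed as a set of columns of $Y$. So $W_A$ is within mean square distance $9\theta\nu$ of a matrix whose singular values are all at least $\kappa$. The vector of singular values is $1$-Lipschitz for the Hilbert–Schmidt norm. Hence the expected number of eigenvalues of $W_A^*W_A$ below $\kappa^2/4$ is at most $36\theta\nu/\kappa^2$. By interlacing, for arbitrary $A$ this expected number is at most

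$$36\theta\nu/\kappa^2+b(|A|-d)_+. \tag{8}$$

Put $a=\kappa^2/16$. Let $T_j$ be the Chebyshev polynomial of degree $j$, and set

$$f(x)=T_j\Big(\frac{1+a-2x}{1-a}\Big)^2\Big/\;T_j\Big(\frac{1+a}{1-a}\Big)^2.$$

Then $f(0)=1$, $0\le f\le1$ on $[0,1]$, and $f\le4e^{-\kappa j}$ on $[a,1]$.

Now choose $A$ by independent selectors of mean $\tau$, independent also of $\tilde Y$, and define

$$\varphi(\tau)=\frac1{2\nu}\,\mathbf E\,\operatorname{tr}f\big(\tfrac14W_A^*W_A\big).$$

The trace is a polynomial of degree at most $2j$ in the selectors. So $\varphi$ is a polynomial of degree at most $2j$, and $0\le\varphi\le1$ on $[0,1]$. For $0\le\tau\le\frac12$ we have $\mathbf E(|A|-d)_+\le\sqrt d$, and (8) gives

$$\varphi(\tau)\le4e^{-\kappa j}+18\theta/\kappa^2+d^{-1/2}\le5e^{-\kappa j}, \tag{9}$$

provided $\theta$ is small and $d$ is large in terms of $j$ and $\kappa$.

At $\tau=\frac12+3\varepsilon$, the expected number of columns of $W_A$ is $\nu+6\varepsilon db\ge(1+2\varepsilon)\nu$. The rank of $W_A$ is at most $(1+\varepsilon)\nu$. Counting zero eigenvalues, we get

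$$\varphi(\tfrac12+3\varepsilon)\ge\varepsilon/2. \tag{10}$$

By the Bernstein–Walsh inequality, $|\varphi(z)|\le e^{24\varepsilon j}$ on the disc $|z-\frac12|\le6\varepsilon$. Slit this disc along $[\frac12-6\varepsilon,\frac12]$. The harmonic measure of the slit at the point $\frac12+3\varepsilon$ is an absolute constant $\alpha\in(0,1)$. Take $C_1=25/\alpha$. Then (9) and the two constants theorem give

$$\varphi(\tfrac12+3\varepsilon)\le5e^{-\alpha\kappa j+24\varepsilon j}=5e^{-\varepsilon j}.$$

For a sufficiently large $j=j(\varepsilon)$ this contradicts (10). ∎

We now regard $\ell_r^{Nt}$ as the space of $N\times t$ matrices. For subspaces $E\subset\mathbf R^N$ and $F\subset\mathbf R^t$, put

$$X(E,F)=\mathbf R^N\otimes F+E\otimes\mathbf R^t.$$

Its elements are the sums of a matrix with rows in $F$ and a matrix with columns in $E$. The orthogonal projections $P_E$ and $P_F$ act on the left and on the right, respectively. The next lemma says that, for a suitable $F$, the bounded operators on these spaces have a small net which does not depend on $E$.

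**Lemma 7.** *Let $1\le r<2$, let $\zeta>0$, and let $1/\beta\ge2$ be an integer. There are an integer $t$, a subspace $F\subset\mathbf R^t$ of dimension $\beta t$, and a constant $B$ with the following property. For all $N\ge2$ and $M\le Nt$, there is a family $\mathcal T$ of at most $e^{BN\log N}$ operators $T_0:\mathbf R^{Nt}\to\mathbf R^M$, each with $\|T_0\|_{2\to2}\le B$, such that, for every $E\subset\mathbf R^N$ and every $T:X(E,F)\to\mathbf R^M$ with $\|T\|_{r\to r}\le1$ and $\|T\|_{2\to2}\le1$, some $T_0\in\mathcal T$ satisfies*

$$\big|T-T_0|_{X(E,F)}\big|^2\le\zeta Nt.$$

**Proof:** Let $\tau\in(0,1)$ be a small number, to be chosen in terms of $r,\beta,\zeta$, and put $s=\tau^{-2}$. If $F$ is a random subspace of dimension $\beta t$, then $P_F-\beta\,\mathrm{Id}$ has uniformly small entries with high probability as $t\to\infty$. So we can fix $t$ and $F$ such that $|fP_F|^2\ge\frac\beta2|f|^2$ for every row vector $f$ with at most $s$ nonzero coordinates. For each $J\subset\{1,\dots,t\}$ with $|J|\le s$, fix a $t\times t$ matrix $L_J$ such that

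$$fP_FL_J=f\ \text{ for $f$ supported on }J,\qquad\|L_J\|_{2\to2}\le\sqrt{2/\beta}.$$

Write $(Tx)_\omega=\langle u_\omega,x\rangle$, where $u_\omega\in X(E,F)$ and $|u_\omega|\le1$. Put $A_\omega=u_\omega P_F$ and $B_\omega=P_Eu_\omega$. Apply $T$ to $e_i\otimes g$, where $g$ is a standard Gaussian vector in $F$, and to $g\otimes e_j$, where $g$ is a standard Gaussian vector in $E$. Taking expectations of the $r$-th powers of the norms, we get, for all $i$ and $j$,

$$\sum_\omega|A_\omega(i,\cdot)|^r\le t,\qquad\sum_\omega|B_\omega(\cdot,j)|^r\le N. \tag{11}$$

Let $J_\omega$ be the set of indices of the columns of $B_\omega$ of norm greater than $\tau$, and let $B'_\omega$ be the part of $B_\omega$ on these columns. Then $|J_\omega|\le s$, and by (11),

$$\sum_\omega|B_\omega-B'_\omega|^2\le\tau^{2-r}Nt.$$

Similarly, replace the rows of $A_\omega$ of norm at most $\tau$ by zero. Replace each of the other rows, of which there are at most $s$, by a nearest point of a fixed $\tau^2$-net in the Euclidean unit ball of $F$. The resulting matrices $A'_\omega$ satisfy

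$$\sum_\omega|A_\omega-A'_\omega|^2\le2\tau^{2-r}Nt.$$

Since $P_EA_\omega=B_\omega P_F$ and $B'_\omega P_FL_{J_\omega}=B'_\omega$, it follows that

$$\sum_\omega|B_\omega-P_EA'_\omega L_{J_\omega}|^2\le C\beta^{-1}\tau^{2-r}Nt.$$

Let $T_0$ be the operator whose $\omega$-th coordinate is the inner product with

$$u^0_\omega=A'_\omega+A'_\omega L_{J_\omega}P_{F^\perp}.$$

The space $X(E,F)$ is the orthogonal sum of $\mathbf R^N\otimes F$ and $E\otimes F^\perp$. The projections of $u_\omega-u^0_\omega$ onto these summands are $A_\omega-A'_\omega$ and $(B_\omega-P_EA'_\omega L_{J_\omega})P_{F^\perp}$. This gives the required approximation if $\tau$ is small.

Each $u^0_\omega$ has at most $s$ nonzero rows, and these come from a finite set independent of $N$ and $E$. This bounds the number of operators $T_0$ which can arise. By (11), a given index $i$ carries a nonzero row for at most $t\tau^{-r}$ values of $\omega$. So the Cauchy–Schwarz inequality bounds $\|T_0\|_{2\to2}$ independently of $N$. ∎

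We also need a change of density. It is a version, for an isomorphism defined on a subspace, of the theorem of Johnson and Jones [JJ]. For positive weights $w$ write $|x|_w^2=\sum_iw_ix_i^2$.

**Lemma 8.** *Let $1\le r<2$, $X\subset\ell_r^R$ and $M\le R$. Let $T:X\to\ell_r^M$ satisfy $K^{-1}\|x\|_r\le\|Tx\|_r\le\|x\|_r$. Then there are a diagonal contraction $V$ and weights $0<w_i\le1$ such that*

$$\frac1{2K}|x|_w\le|VTx|\le|x|_w\qquad(x\in X),$$

*and, for every $0<\delta<1$, at most $2\delta R$ of the weights are smaller than $\delta$.*

**Proof:** For a probability vector $\mu$ put $[x]_\mu^2=\sum_i\mu_i^{1-2/r}x_i^2$. Gaussian averaging and Hölder's inequality give

$$\Big\|\Big(\sum_l(Tx_l)^2\Big)^{1/2}\Big\|_r\le\Big\|\Big(\sum_lx_l^2\Big)^{1/2}\Big\|_r\le\Big(\sum_l[x_l]_\mu^2\Big)^{1/2}.$$

The same holds for $T^{-1}$ with a factor $K$.

Let $\mathcal P$ be the compact convex set of pairs $(\mu,\lambda)$ of probability vectors with $\mu_i\ge1/(2R)$ and $\lambda_\omega\ge1/(2M)$. To $(\mu,\lambda)\in\mathcal P$ assign the set of all $(\mu',\lambda')\in\mathcal P$ such that

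$$[Tx]_{\lambda'}\le\sqrt2\,[x]_\mu,\qquad[x]_{\mu'}\le\sqrt2\,K[Tx]_\lambda\qquad(x\in X).$$

This set is nonempty: apply (M) twice and average the results with the uniform vectors. It is convex, and the correspondence has a closed graph. By Kakutani's theorem there is a fixed point $(\mu,\lambda)$. Take

$$w_i=(2R\mu_i)^{1-2/r},\qquad V_{\omega\omega}=2^{-1/2}(2R\lambda_\omega)^{1/2-1/r}.$$

If $w_i<\delta$, then $2R\mu_i>\delta^{-r/(2-r)}\ge1/\delta$, which gives the last assertion. ∎

**Theorem 9.** *There is an absolute constant $c>0$ such that, for all $1\le r<2$ and $0<\varepsilon<1$, there are subspaces $X$ of $L_r$, of arbitrarily large finite dimension $n$, for which every linear embedding into $\ell_r^M$ with $M\le(1+\varepsilon)n$ has distortion at least $c/\varepsilon$.*

**Proof:** We take $c=1/(6C_1)$, and may assume $2\varepsilon\le1/C_1$. Let $\kappa=2C_1\varepsilon$ and $\theta$ be given by Lemma 6 with $2\varepsilon$ in place of $\varepsilon$. Choose, in this order,

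$$\delta=\frac\varepsilon{12},\qquad\beta\le\frac{\theta\delta^2}{800}\ \text{ with $1/\beta$ an integer},\qquad\delta_0=\frac{\theta\beta}{200},\qquad\zeta=\frac{\theta\beta\delta\delta_0}{800}.$$

Then take $t$ and $F$ from Lemma 7. All these are now fixed, and $N$ will be a large multiple of $1/\beta$.

Put $d=\beta N$. Let $G=(g_{ia})$ be an $N\times d$ matrix of independent centered Gaussian variables of variance $1/N$. Let $E$ be its range, and let $X=X(E,F)$. Almost surely $\dim X=n=(2-\beta)dt$. It suffices to consider $M=\lfloor(1+\varepsilon)n\rfloor$, and then $M\le Nt$. Put

$$b=\lceil(1-\beta-4\delta)t\rceil,\qquad\nu=dt+db.$$

Then $b\ge t/2$, $\nu\ge\beta Nt$ and $(1-4\delta)n\le\nu\le n$. It follows that $\nu\le M\le(1+2\varepsilon)\nu$.

Call a weight $v=(v_{ij})$ *admissible* if its values are powers of $2$ in $[\delta_0,1]$ and at most $2\delta Nt$ of them are smaller than $\delta$. There are $e^{O(N)}$ admissible weights. For each of them we construct a map $J:\ell_2^\nu\to(X,|\cdot|_v)$ which is nearly an isometry and has independent blocks of columns.

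Let $|\cdot|_i$ be the Euclidean norm on $\mathbf R^t$ with weights $(v_{ij})_j$. Let $Q_i$ be the projection with kernel $F$ which is orthogonal for this norm. Let $\Pi_i$ be the usual orthogonal projection onto

$$\{f\in F^\perp:\ f_j=0\text{ whenever }v_{ij}<\delta\}.$$

Since $\Pi_if=\Pi_iQ_if$, we have

$$\delta|\Pi_if|^2\le|Q_if|_i^2\le|f|^2.$$

The positive operator $P_{F^\perp}-\frac1N\sum_i\Pi_i$ has trace at most $2\delta t$, so at most $4\delta t$ of its eigenvalues exceed $\frac12$. Hence $\frac1N\sum_i|Q_if|_i^2\ge\frac\delta2|f|^2$ on a $b$-dimensional subspace of $F^\perp$. We can therefore choose $U:\mathbf R^b\to\mathbf R^t$ so that the symmetric matrices $R_i$ defined by $\langle R_iu,u\rangle=|Q_iUu|_i^2$ satisfy

$$\frac1N\sum_iR_i=\mathrm{Id},\qquad\|R_i\|_{2\to2}\le\frac2\delta. \tag{12}$$

Let $J_0$ be a fixed isometry of $\ell_2^{dt}$ onto $(\mathbf R^N\otimes F,|\cdot|_v)$. For $1\le a\le d$ and $u\in\mathbf R^b$, let $J_au$ be the matrix whose $i$-th row is $g_{ia}Q_iUu$. It differs from $(Ge_a)\otimes Uu$ by an element of $\mathbf R^N\otimes F$, so it lies in $X$. It is also $v$-orthogonal to $\mathbf R^N\otimes F$. Put $J=(J_0,J_1,\dots,J_d)$. By (12),

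$$\|J\|_{2\to2}\le\sqrt{8/(\delta\delta_0)}\qquad\text{if }\|G\|_{2\to2}\le2. \tag{13}$$

Let $\iota$ be the Hilbert–Schmidt distance, computed with $|\cdot|_v$, from $J$ to the set of isometries of $\ell_2^\nu$ into $(X,|\cdot|_v)$. Thus $\iota^2=\sum_l(s_l-1)^2$, where $s_l$ are the singular values of $J$ for this norm. The Gram matrix of $J$ consists of an identity block and the blocks $\sum_ig_{ia}g_{ia'}R_i$, $1\le a,a'\le d$. By (12), its expectation is the identity, and

$$\mathbf E\,\iota^2\le\mathbf E\sum_l(s_l^2-1)^2\le\frac{2d^2}{N^2}\sum_i|R_i|^2\le\frac{8\beta db}{\delta^2}\le\frac{\theta\nu}{100}.$$

For fixed $v$ and fixed $T_0\in\mathcal T$, Lemma 6 applies to $T_0J$ and gives

$$\mathbf E\,D_\kappa(T_0J)^2\ge\theta\nu.$$

Both $\iota$ and $D_\kappa(T_0J)$ are Lipschitz functions of $G$, with constants independent of $N$. By Gaussian concentration, their variances are $O(1/N)$. Moreover, each differs from its mean by more than $0.1\sqrt{\theta\nu}$ with probability at most $2e^{-c'N^2}$, where $c'>0$ does not depend on $N$. There are only $e^{O(N\log N)}$ pairs $(v,T_0)$. So for large $N$ we can fix $G$ of rank $d$, with $\|G\|_{2\to2}\le2$, such that

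$$\iota\le0.2\sqrt{\theta\nu},\qquad D_\kappa(T_0J)\ge0.8\sqrt{\theta\nu} \tag{14}$$

for all admissible $v$ and all $T_0\in\mathcal T$. This fixes $X$.

Suppose that $X$ embeds into $\ell_r^M$ with distortion $K\le1/(3\kappa)=c/\varepsilon$. Apply Lemma 8, and from now on write $T$ for the operator $VT$ given there. It is a contraction both for the $\ell_r$ norms and for the Euclidean norms. Let $T_0\in\mathcal T$ approximate it as in Lemma 7. Let $v$ be obtained by rounding $\max(w,\delta_0)$ up to a power of $2$. Then $v$ is admissible, and $|Tx|\le|x|_v$ on $X$. Also

$$|Tx|\ge\frac1{2\sqrt2K}|x|_v\ge\kappa|x|_v$$

for those $x\in X$ which vanish wherever $w<\delta_0$. These vectors form a subspace of codimension at most $2\delta_0Nt$.

Let $J'$ be an isometry into $(X,|\cdot|_v)$ at distance $\iota$ from $J$. The singular values of $TJ'$ are at most $1$, and at most $2\delta_0Nt$ of them are smaller than $\kappa$. Using (13) and $\nu\ge\beta Nt$, we get

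$$\begin{aligned}D_\kappa(T_0J)&\le|(T_0-T)J|+|T(J-J')|+D_\kappa(TJ')\\&\le\sqrt{\frac{8\zeta Nt}{\delta\delta_0}}+\iota+\sqrt{2\delta_0Nt}\ \le\ 0.4\sqrt{\theta\nu}.\end{aligned}$$

This contradicts (14). ∎

The support function of a centered zonoid with nonempty interior is the norm of a subspace of $L_1$, and sums of $M$ centered segments correspond to subspaces of $\ell_1^M$. So the case $r=1$ of Theorems 1 and 9 reads as follows.

**Corollary 10.** *Let $0<\varepsilon<1$. For every centered zonoid $Z$ with nonempty interior in $\mathbf R^n$, there is a sum $Z'$ of at most $(1+\varepsilon)n$ centered segments such that*

$$Z'\subset Z\subset C\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}\;Z'.$$

*In arbitrarily high dimensions there are zonoids for which no factor smaller than $c/\varepsilon$ is possible.*

**Remark 11:** We do not know whether the factor $\sqrt{\log(e/\varepsilon)}$ is needed when $r=1$. In the proof of Theorem 1 it enters through (5). Also, the dimension in Theorem 9 is very large in terms of $\varepsilon$. The theorem therefore does not determine the best distortion when $\varepsilon$ is as small as a negative power of $n$. In particular, it does not determine the largest distance from an $n$-dimensional subspace of $L_r$ to $\ell_r^n$.
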